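# The Price of Lockstep: Roadmap Size versus Team Size in Multi-Robot Motion Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners such as dRRT\* coordinate $R$ robots by building one roadmap per robot and searching their tensor product. In each step of this product, the moving robots must start and finish an edge together. This work determines how large the individual roadmaps must become, as the team grows, to compensate for that constraint. The robots are holonomic with $d$ degrees of freedom each, and edges are straight. The clearance $\delta$ is a sufficiently small constant, and each target either equals its start or is at least $\delta$ away from it.

Consider Euclidean arc length in the composite space and an approximation factor $\alpha>1$, where $\alpha^2$ is not an integer. Let $q=\lfloor\alpha^2\rfloor$. In the worst case, the number of vertices needed per robot is $\Theta(R^{1/(2q)})$ for the best possible roadmaps and $\Theta(R^{d/(2q)})$ for uniform samples with the best radius. It is $\exp(\Theta(R^{d/(2q)}))$ for uniform samples with the customary radius $\gamma(\log n/n)^{1/d}$, for any large enough constant $\gamma$.

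More generally, nearly matching bounds are proven for every cost that integrates a symmetric norm of the robots' speeds. They show that roadmaps of bounded size give a bounded factor for all $R$ exactly when the norm is equivalent to an ordered norm, as it is for total length and makespan.

## 1 Introduction

Production lines and automated warehouses employ many robots whose motions must be planned jointly. The composite configuration space of such a team is too large to sample directly. Tensor-product planners avoid doing so by storing a small roadmap for each robot and combining these roadmaps during the search. Shome, Solovey, Dobson, Halperin and Bekris (2020) introduced dRRT\* on this basis. They stated asymptotic optimality for three costs, including the Euclidean arc length of the composite path, with a single-robot connection radius of order $(\log n/n)^{1/d}$.

That guarantee fixes the team and lets the number of samples $n$ grow. Scalability raises the opposite question: *if clearance and solution quality are fixed, can each robot keep the same roadmap as more robots join?*

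The difficulty is that a path in the tensor product specifies timing as well as geometry. Suppose that one robot must travel distance $1$ while $R$ others travel $1/\sqrt R$. The Euclidean cost is $\sqrt2$ if they all move together, and $2$ if the two groups take turns. To keep pace with the fast robot, the slow ones need edges that are $\sqrt R$ times shorter. A roadmap with a limited range of edge lengths therefore forces the team to split into groups that take turns.

This work shows that the effect above essentially determines the worst-case quality of tensor roadmaps, even with arbitrary obstacles and pairwise collisions. Under the assumptions of Section 3, the contributions are as follows.

- **A formula for symmetric-norm costs** (Theorem 1). The worst-case ratio is bounded above and below by a quantity that depends only on the norm. The bounds agree up to a factor $1+\epsilon$ in the ratio, a constant factor in $R$, and a logarithmic factor in the roadmap size. The upper bound uses a fixed sample set. The lower bound holds even for roadmaps tailored to the instance.
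- **A characterization of the costs that scale** (Theorem 2). Bounded size and bounded ratio are compatible exactly for norms equivalent to an ordered norm.
- **A staircase law for $\ell_p$ costs, $1<p<\infty$** (Theorem 3). The required size is determined for every factor outside a discrete set. For the Euclidean cost it begins as follows.

| Factor $\alpha$ | Best roadmaps | Uniform samples, best radius | Uniform samples, radius $\gamma(\log n/n)^{1/d}$, $\gamma$ large |
|---|---|---|---|
| $1<\alpha<\sqrt2$ | $\Theta(R^{1/2})$ | $\Theta(R^{d/2})$ | $\exp(\Theta(R^{d/2}))$ |
| $\sqrt2<\alpha<\sqrt3$ | $\Theta(R^{1/4})$ | $\Theta(R^{d/4})$ | $\exp(\Theta(R^{d/4}))$ |
| $\sqrt3<\alpha<2$ | $\Theta(R^{1/6})$ | $\Theta(R^{d/6})$ | $\exp(\Theta(R^{d/6}))$ |

The lower bounds concern the roadmap itself. They apply to every planner that returns a path in it, however long the planner runs.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 develops the rounding method behind the upper bounds. Section 5 analyzes general symmetric norms, and Section 6 treats $\ell_p$ costs and random samples.

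## 2 Prior Work

Products of single-robot roadmaps go back to Švestka and Overmars (1998). They are searched implicitly by M\* (Wagner and Choset 2015), dRRT (Solovey et al. 2016) and dRRT\* (Shome et al. 2020). Recent planners carry asymptotic optimality over to parallel search under composite path length (Huang et al. 2026) and to task and motion planning (Duong et al. 2026). These guarantees concern a fixed number of robots.

The closest result is the finite-sample analysis of Dayan et al. (2023). They construct deterministic sample sets, with size governed by the clearance and by $\epsilon$, whose tensor roadmap is $(1+\epsilon)$-optimal. Their analysis covers total length and other costs controlled by the individual path lengths, for which robots can take turns at no charge. Composite arc length and makespan are not of this kind. The results below give a guarantee independent of $R$ for makespan, and show that no roadmap construction can give one for Euclidean arc length.

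Approximating the Euclidean norm by a weighted sum of sorted coordinates is a familiar problem in signal processing (Barni et al. 2000; Celebi et al. 2011). It corresponds to the case $B=1$ of Definition 3 below. Such weighted sums are called Lorentz or ordered norms (Chakrabarty and Swamy 2019). Their extremal role among symmetric norms, used in Theorem 2, is classical (Bennett and Sharpley 1988).

The scheduling problem of Section 4 resembles joint replenishment with time windows. For that problem, Cheung et al. (2016) obtain a constant factor under concave cardinality costs, and Bosman and Olver (2020) obtain a doubly logarithmic factor under submodular costs. Here a window may be served in several installments, and the aim is a factor $1+\epsilon$ for every symmetric norm. Placing orders at equally spaced values of a cumulative fractional quantity is borrowed from that literature (Levi et al. 2008). The proofs also use flow integrality in the manner of the Gale–Ryser theorem, randomized rounding followed by repair, and a path-counting estimate of a kind standard in Euclidean first-passage percolation (Howard and Newman 1997).

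## 3 Problem Setup and Notation

There are $R\ge2$ holonomic robots, each with configuration space $[0,1]^d$, where $d\geq 2$ is fixed. As in Shome et al. (2020), a composite configuration is forbidden if one robot meets an obstacle or two robots meet each other. These one-robot and two-robot conditions are otherwise arbitrary.

A *solution* is a collision-free Lipschitz trajectory $\Sigma=(\sigma_1,\dots,\sigma_R)$, defined on $[0,1]$, from $S=(s_1,\dots,s_R)$ to $T=(t_1,\dots,t_R)$. It is *$\delta$-clear* if it keeps Euclidean distance at least $\delta\in(0,1]$ from all forbidden configurations.

Let $N$ be a *symmetric norm* on finitely supported real sequences, that is, a norm invariant under permutations and sign changes. It is normalized by $N(1,0,0,\dots)=1$. The cost of a trajectory is
$$\mathrm{cost}(\Sigma)=\int_0^1N\big(\|\sigma_1'(\tau)\|,\dots,\|\sigma_R'(\tau)\|\big)\,d\tau .$$
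The norms $\ell_1$, $\ell_2$ and $\ell_\infty$ give total length, composite Euclidean arc length, and makespan under a unit speed limit, respectively.

**Definition 1 (Regular instance).** An instance is *$\delta$-regular* if it has a $\delta$-clear solution and every robot satisfies $s_i=t_i$ or $\|s_i-t_i\|\ge\delta$. The infimum cost of its $\delta$-clear solutions is denoted by $c_\delta$.

The trivial case $S=T$ is excluded, so $c_\delta>0$.

A *roadmap* for robot $i$ is a finite graph with straight edges that avoids the obstacles and has $s_i,t_i$ among its vertices. Its *size* is the number of other vertices. For a sample set $X$ and a radius $r$, the roadmap $G_i(X,r)$ consists of $s_i$, $t_i$ and the obstacle-free points of $X$, joined by all obstacle-free segments of length at most $r$.

In one *step* of the tensor roadmap, each robot either stays in place or traverses one edge, and the composite motion is a straight segment. If robot $i$ moves a distance $\ell_i$, the step costs $N(\ell_1,\dots,\ell_R)$.

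**Definition 2 (Ratio).** The *ratio* of a family of roadmaps is the least cost of a collision-free path from $S$ to $T$ in their tensor roadmap, divided by $c_\delta$. It is infinite if there is no such path.

## 4 Algorithmic Foundations

This section shows how to turn a continuous record of the robots' progress into steps of bounded precision.

### 4.1 Symmetric norms and spread

All vectors below are nonnegative. Write $x^\downarrow$ for the decreasing rearrangement of $x$, and $\mathbf 1_A$ for the indicator vector of a set $A$. Put $\varphi(m)=N(\mathbf 1_{\{1,\dots,m\}})$ and $\psi(m)=\varphi(m)/m$. Every symmetric norm is coordinatewise monotone. Three further standard facts are needed.

- **(F1)** If $u$ has at most $m$ nonzero entries, then $N(u)\ge\psi(m)\|u\|_1$, by averaging over permutations. In particular, $\psi$ is nonincreasing.
- **(F2)** The polytope $\{u:0\le u_i\le b,\ \|u\|_1\le bk\}$ has vertices $b\mathbf 1_A$ with $|A|\le k$. Hence $N(u)\le\varphi(k)\|u\|_\infty+\psi(k)\|u\|_1$ for every integer $k\ge1$.
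- **(F3)** Suppose that, for every $k$, the $k$ largest entries of $u$ sum to at most the $k$ largest entries of $w$. Then $N(u)\le N(w)$. If also $\|u\|_1=\|w\|_1$, then $u=Pw$ for a doubly stochastic matrix $P$. These are the theorems of Ky Fan and of Hardy, Littlewood and Pólya (Marshall et al. 2011).

**Definition 3 (Price of lockstep).** The *spread* of a nonzero vector is its largest entry divided by its smallest nonzero entry. For $B\ge1$, let $N^{(B)}(x)$ be the infimum of $\sum_jN(u_j)$ over finite decompositions $x=\sum_ju_j$ into vectors of spread at most $B$. Define
$$\Lambda_N(R,B)=\sup_{x\in\mathbb R_+^R\setminus\{0\}}\frac{N^{(B)}(x)}{N(x)} .$$

The function $N^{(B)}$ is homogeneous, subadditive and at least $N$. It is also monotone. Indeed, a vector below $x$ is a convex combination of coordinate restrictions of $x$, and restriction increases neither norm nor spread. The quantity $\Lambda_N$ is nondecreasing in $R$ and nonincreasing in $B$.

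### 4.2 Rounding within time windows

A *demand* consists of the following data:

- a function $v:(0,H]\to\mathbb R_+^R$ that is constant on each of finitely many intervals $(a,b]$, called *pieces*;
- for each robot $i$, a family of disjoint *windows*, each of which is an interval $W$ made of pieces with $\int_Wv_i=1$.

Its cost is $\mathrm{cost}(v)=\int N(v)$.

For a positive integer $K$, a *$K$-schedule* is a finite list of steps $(\tau,u)$ with $u\in K^{-1}\mathbb Z_+^R$. A window $W$ of robot $i$ *receives* the sum of $u_i$ over the steps with $\tau\in W$. Every window must receive at least $1$. The cost of the schedule is the sum of $N(u)$ over its steps.

A piece may be replaced by finitely many consecutive pieces, of any durations, that have the same total integral. Any schedule for the new demand gives one for the old demand at the same cost, since all times in a piece belong to the same windows. In particular, zero pieces may be deleted, and time may be rescaled so that $\|v(\tau)\|_\infty=1$.

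**Lemma 1.** *For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon$, independent of $N$ and $R$, with the following property. If all values of $v$ have spread at most $B$ and $K\ge C_\epsilon B\log(2B)$, then there is a $K$-schedule of cost at most $(1+\epsilon)\,\mathrm{cost}(v)$.*

*Proof.* It suffices to take $\epsilon\le1/10$ and obtain a factor $1+O(\epsilon)$. Let $K_1=\lceil K/(1-3\epsilon)\rceil$. We construct steps in $K_1^{-1}\mathbb Z_+^R$ from which every window receives at least $1-3\epsilon$. Multiplying these steps by $K_1/K=1+O(\epsilon)$ then gives a $K$-schedule.

*Step 1: thinning the support sizes.* Partition $\{1,\dots,R\}$ into *blocks* according to the value of $\lfloor\log_{1+\epsilon}(1/\psi(m))\rfloor$. Consider a piece whose value $v$ has $m$ nonzero entries, and let $k$ be the least element of the block of $m$.

If $m\ge Bk$, then $\|v\|_\infty\le B\|v\|_1/m\le\|v\|_1/k$. By (F2), $v$ is a convex combination of vectors $(\|v\|_1/k)\mathbf 1_A$ with $|A|=k$. By (F1), each of these has norm
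$$\psi(k)\|v\|_1\le(1+\epsilon)\psi(m)\|v\|_1\le(1+\epsilon)N(v).$$
Replace every such piece accordingly. This loses a factor of at most $1+\epsilon$. Afterwards, every support size that occurs in a block with least element $k$ lies in $[k,Bk]$.

Rescale time so that $\|v\|_\infty=1$, and let $L$ be the cost of the resulting demand. Let $m(\tau)$ be the support size at time $\tau$, and call $g(\tau)=\lfloor\log_2\varphi(m(\tau))\rfloor$ the *class* of $\tau$. Since $\varphi(m)\le(m/k)\varphi(k)$ for $m\geq k$, each block contributes at most $\log_2B+2$ classes. Since nonzero entries are at least $1/B$,
$$2^{g(\tau)}\le\varphi(m(\tau))\le B\,N(v(\tau)).\tag{1}$$

*Step 2: dividing each window.* Let $\mu_g(I)$ be the measure of the times in $I$ whose class is at least $g$. The *level* of a window $W$ is the largest $g\geq0$ with $\mu_g(W)\ge\epsilon$. It exists because $\mu_0(W)=|W|\ge1$. Let $k_g$ be the largest $k\in\{0,\dots,R\}$ with $\varphi(k)\le\epsilon^22^g/B$.

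For a window $W$ of level $g$, call a time $\tau\in W$:

- *high* if $g(\tau)>g$;
- *low* if it is not high, $k_g\ge1$, and $\psi(k_g)\le\epsilon\,\psi(m(\tau))$;
- *middle* otherwise.

The high times contribute less than $\epsilon$ to $\int_Wv_i$, and will be ignored.

The middle times occupy few classes. If $m(\tau)>k_g$, then $\varphi(m(\tau))>\epsilon^22^g/B$, which leaves at most $\log_2(B/\epsilon^2)+2$ classes. If $m(\tau)\le k_g$, then $\psi(k_g)\le\psi(m(\tau))<\psi(k_g)/\epsilon$, which leaves at most $\log_{1+\epsilon}(1/\epsilon)+2$ blocks. By Step 1, the middle times of any window therefore lie in at most $D=O_\epsilon(\log 2B)$ classes.

*Step 3: serving the low times.* For each $g$ with $k_g\ge1$, place a *$g$-tick* whenever $\mu_g((0,\tau])$ first reaches a positive multiple of $\epsilon$. Every window of level $g$ contains such a tick.

Let $\lambda_W\le1$ be the integral of $v_i$ over the low times of $W$. Deliver $\lambda_W$, rounded down to a multiple of $1/K_1$, at one $g$-tick in $W$. The deliveries assigned to a tick form one step, whose entries are at most $1$. By (F2), these steps cost at most
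$$\sum_{g\ge0}\frac{\mu_g((0,H])}{\epsilon}\,\varphi(k_g)\;+\sum_{W:\,\lambda_W>0}\lambda_W\,\psi(k_{\mathrm{level}(W)}).$$
The first sum is at most $(2\epsilon/B)\int2^{g(\tau)}d\tau\le2\epsilon L$, by (1). The second is at most $\epsilon\int\psi(m(\tau))\|v(\tau)\|_1\,d\tau\le\epsilon L$, by the definition of low times and (F1).

*Step 4: serving the middle times.* Put $\eta=\epsilon/(2D)$. Cut the times of each class, in chronological order, into *batches* of measure $\eta$, and discard the remainder. In each class, the batches contained in a window $W$ cover all of its times except a set of measure at most $2\eta$. Hence the quantity
$$\xi_W=\sum_{\text{batches }I\subset W}\int_Iv_i$$
is at least the contribution of the middle times of $W$, minus $\epsilon$.

For a batch $I$ of class $g$, let $w_I=\int_Iv^\downarrow$. Obtain $\hat w_I$ by rounding its entries up to multiples of $1/K_1$. The support size $m$ of $w_I$ satisfies $\varphi(m)<2^{g+1}$, while (1) gives $\int_IN(v)\ge\eta2^g/B$. Thus, for $K\ge4BD/\epsilon^2$,
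$$N(\hat w_I)\le\int_IN(v)+\frac{2^{g+1}}{K_1}\le(1+\epsilon)\int_IN(v).\tag{2}$$

The vector $K_1\hat w_I$ is nonincreasing and integral, so it equals $\sum_l\mathbf 1_{\{1,\dots,m_{I,l}\}}$ for some integers $m_{I,l}$. Build a network with the following arcs:

- from the source to each node $(I,l)$, with capacity $m_{I,l}$;
- from $(I,l)$ to each window containing $I$, with capacity $1$;
- from each window $W$ to the sink, with capacity $\lfloor K_1\xi_W\rfloor$.

By (F3), $\int_Iv=P_Iw_I$ for a doubly stochastic $P_I$. Therefore
$$K_1\int_Iv\le\sum_lP_I\mathbf 1_{\{1,\dots,m_{I,l}\}}.$$
The $l$-th summand has entries at most $1$ and total $m_{I,l}$. Sending these amounts, reduced where a window has a surplus, gives a flow that saturates all sink arcs. So an integral flow saturates them too.

At most one window of each robot contains $I$. Let $A_{I,l}$ be the set of robots whose window gets a unit from $(I,l)$. Schedule the step $u_I=K_1^{-1}\sum_l\mathbf 1_{A_{I,l}}$ at any time in $I$. Its $k$ largest entries sum to at most $K_1^{-1}\sum_l\min(k,m_{I,l})$, which is the corresponding sum for $\hat w_I$. By (F3) and (2), these steps cost at most $(1+\epsilon)L$ in total.

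Altogether, each window receives at least $\lambda_W+\xi_W-2/K_1\ge1-3\epsilon$, and the total cost is at most $(1+4\epsilon)L$. $\square$

For $\ell_p$ norms the logarithm can be removed.

**Lemma 2.** *If $N=\ell_p$ with $1<p<\infty$, the conclusion of Lemma 1 holds for all $K\ge C_{p,\epsilon}B$.*

*Proof.* Again take $\epsilon\le1/10$ and $\|v\|_\infty=1$. Put $\eta=\epsilon^{p+2}$ and draw a Poisson process of rate $1/\eta$ on the time axis. At each of its points $\tau$, schedule $\eta v(\tau)/(1-\epsilon)$, rounded up to multiples of $1/K$. For $K\ge B/(\epsilon\eta)$, rounding adds at most $\epsilon\eta v(\tau)$. The expected cost is thus at most $(1+O(\epsilon))\,\mathrm{cost}(v)$.

For a window of robot $i$, the sum of $\eta v_i(\tau)$ over its Poisson points has mean $1$ and variance at most $\eta$. By Chebyshev's inequality, the window receives less than $1$ with probability at most $\eta/\epsilon^2=\epsilon^p$.

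Let $\tilde v$ be the demand that retains only these failed windows, with each coordinate set to zero outside them. Jensen's inequality gives $\mathbb E\|\tilde v(\tau)\|_p\le\epsilon\|v(\tau)\|_p$.

Split each piece of $\tilde v$ into its entries above $B^{-1/2}$ and its remaining entries. This at most doubles the cost and reduces the spread to $\sqrt B$. Since $\sqrt B\log(2\sqrt B)\le B$, Lemma 1 with accuracy $1$ serves the failed windows at cost at most $4\,\mathrm{cost}(\tilde v)$. The expected total cost is at most $(1+O(\epsilon))\,\mathrm{cost}(v)$, so some outcome meets this bound. $\square$

## 5 Analysis

This section shows that $\Lambda_N$, whose definition involves no geometry, governs the quality of the best roadmaps.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $\delta_0>0$ such that, for each $\delta\le\delta_0$, the following statements hold for all symmetric norms $N$, with a constant $C=C(d,\epsilon,\delta)$.*

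*(i) For every $B\ge1$ there is a set $X$ of at most $CB\log(2B)$ points, independent of $N$ and $R$, such that the roadmaps $G_i(X,\delta)$ have ratio at most $(1+\epsilon)\Lambda_N(R,B)$ on every $\delta$-regular instance.*

*(ii) For all $n\ge1$ and $R\ge C$, there is a $\delta$-regular instance on which all roadmaps of size at most $n$ have ratio at least $(1-\epsilon)\Lambda_N(\lfloor R/C\rfloor,Cn)$.*

In both parts it suffices to obtain factors $1\pm O(\epsilon)$ for small $\epsilon$. Part (i) in fact holds for every $\delta\le1$.

### 5.1 Upper bound

The first observation is that all robots may use their clearance at once.

**Claim 1.** *Let $\Sigma$ be $\delta$-clear. If $\|q_i-\sigma_i(\tau)\|<\delta/\sqrt2$ for all $i$, then $(q_1,\dots,q_R)$ is collision-free.*

*Proof.* A collision involves at most two robots. Moving all other robots to their positions in $\Sigma(\tau)$ would give a forbidden configuration at distance less than $\delta$ from $\Sigma(\tau)$. $\square$

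**Lemma 3.** *Consider a $\delta$-regular instance. Let $\epsilon\le1/10$ and $0<\rho\le\epsilon\delta/4$, and let $B,K$ satisfy the hypothesis of Lemma 1 or Lemma 2. Then there are integers $M_i\ge0$, $\rho$-Lipschitz curves $\pi_i:[0,M_i]\to[0,1]^d$ from $s_i$ to $t_i$, and points $0=y^0\le y^1\le\dots\le y^J=(M_1,\dots,M_R)$ of $K^{-1}\mathbb Z^R$ such that:*

*(i) $\|y^j-y^{j-1}\|_\infty\le1$ for all $j$;*

*(ii) $\rho\sum_jN(y^j-y^{j-1})\le(1+O(\epsilon))\Lambda_N(R,B)\,c_\delta$;*

*(iii) for each $j$, every configuration with $\|q_i-\pi_i(y_i^j)\|\le\delta/3$ for all $i$ is collision-free;*

*(iv) the number $R'$ of robots with $M_i>0$ satisfies $\varphi(R')\le5c_\delta/\delta$.*

*Proof.* Take a $\delta$-clear solution $\Sigma$ of cost at most $(1+\epsilon)c_\delta$, and let $L_i$ be the length of $\sigma_i$. Call robot $i$ *active* if $L_i\ge\delta/4$. By regularity, an inactive robot has $s_i=t_i$. For such a robot, set $M_i=0$ and $a_i\equiv0$.

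For an active robot, put $M_i=\lceil L_i/\rho\rceil$ and $\rho_i=L_i/M_i\in[\rho/(1+\epsilon),\rho]$. Let $\pi_i$ traverse $\sigma_i$ at speed $\rho_i$. Let $a_i(\tau)$ be the length traveled by time $\tau$, divided by $\rho_i$, so that $\sigma_i(\tau)=\pi_i(a_i(\tau))$. Property (iv) follows from
$$\mathrm{cost}(\Sigma)\ge N(L_1,\dots,L_R)\ge\varphi(R')\delta/4.$$

The $k$-th window of robot $i$ runs from the first time that $a_i=k-1$ to the first time that $a_i=k$. Cut $(0,1]$ at all window endpoints, and let $v$ be the average of $a'$ on each piece. This demand costs at most $(1+\epsilon)\,\mathrm{cost}(\Sigma)/\rho$.

By Definition 3, each piece can be replaced by pieces of spread at most $B$, at the loss of a factor $(1+\epsilon)\Lambda_N(R,B)$. Apply Lemma 1 or 2 and transfer the schedule back to $(0,1]$. Decrease its entries until each window receives exactly $1$ and nothing is delivered outside windows. Let $y^j$ be the partial sums of the steps in chronological order. This gives (ii).

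Suppose that step $j$ occurs at time $\tau$. If $\tau$ lies in the $k$-th window of robot $i$, then $y_i^{j-1}$, $y_i^j$ and $a_i(\tau)$ all lie in $[k-1,k]$. If $\tau$ is past the last window, they all equal $M_i$. This proves (i).

It also shows that $\pi_i(y_i^j)$ is within $\rho$ of $\sigma_i(\tau)$ for an active robot. For an inactive robot the distance is less than $\delta/4$. Since $1/4+1/3<1/\sqrt2$, Claim 1 gives (iii), where $\tau=0$ is used for $j=0$. $\square$

*Proof of Theorem 1(i).* Take $\rho=\epsilon\delta/4$ and $K=\lceil C_\epsilon B\log2B\rceil$. Let $Y\subset[0,1]^d$ be a finite grid that comes within $\epsilon\rho$ of every point of the cube. Divide each segment between two points of $Y$ into $K$ equal parts, and let $X$ consist of $Y$ and all division points. Then $|X|\le|Y|^2(K+1)$.

Apply Lemma 3. For an active robot, let $z_i(k)$ be a point of $Y$ nearest to $\pi_i(k)$ at each integer $k$, and interpolate linearly. The curve $z_i$ is $(1+2\epsilon)\rho$-Lipschitz, stays within $(1+\epsilon)\rho$ of $\pi_i$, and maps multiples of $1/K$ into $X$.

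Keep the inactive robots still, and move the active ones through
$$s_i,\ z_i(y_i^0),\ z_i(y_i^1),\ \dots,\ z_i(y_i^J),\ t_i .$$
By properties (i) and (iii), every step is collision-free and every move is shorter than $\delta$. This is therefore a path in the tensor roadmap. Its first and last steps together cost at most $2\epsilon\rho\,\varphi(R')=O(\epsilon)c_\delta$. The remaining steps cost at most $(1+2\epsilon)\rho\sum_jN(y^j-y^{j-1})$, and property (ii) completes the proof. $\square$

### 5.2 Lower bound

The lower bound needs only one property of the roadmaps: paths cannot consist mostly of very short edges.

**Definition 4 (Coarse roadmaps).** A family of roadmaps is *$K$-coarse* if there is $b>0$ such that:

- every edge has length at most $b$;
- every polygonal line of length $\ell\ge1/2$, whose interior breakpoints are distinct vertices of one roadmap, has at most $K\ell/b$ segments.

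**Lemma 4.** *Let $\delta\le\epsilon\le1/10$, $K\ge1$, $m\geq1$ and $R\ge2m/\epsilon$. There is a $\delta$-regular instance without static obstacles on which every $K$-coarse family has ratio at least $(1-5\epsilon)\Lambda_N(m,K/\epsilon)$.*

*Proof.* Put $B=K/\epsilon$. Choose $x\in\mathbb R_+^m$ with $N^{(B)}(x)\ge(1-\epsilon)\Lambda_N(m,B)N(x)$, scaled so that $\|x\|_1=m/\epsilon$. Round its entries up to obtain an integer vector $z$. Then $\|z\|_1\le R$, and (F1) gives
$$N(z)\le N(x)+\varphi(m)\le(1+\epsilon)N(x).$$

*The instance.* Form $m$ chains, where chain $c$ has $z_c$ robots. Each of these robots must move from the origin to $(1,0,\dots,0)$. Write $\theta_i$ for the first coordinate of robot $i$. Consecutive robots $i,i+1$ of a chain collide exactly when
$$\theta_i\le1-\epsilon\quad\text{and}\quad\theta_{i+1}\ge\epsilon .$$
There are no other collisions, and all remaining robots have $s_i=t_i$.

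This rule has a physical realization. Stack unit-square plates so that only neighbors overlap in height, and let them slide alternately along the two horizontal axes. With suitable offsets, neighbors meet exactly when $\theta_i\in[-1-\epsilon,1-\epsilon]$ and $\theta_{i+1}\in[\epsilon,2+\epsilon]$. The other $d-1$ joints move parts that touch nothing.

Let the robots of chain $c$ move one after another at speed $z_c$, with all chains running in parallel. Each consecutive pair always has $\theta_i=1$ or $\theta_{i+1}=0$, so this solution is $\epsilon$-clear. Hence $c_\delta\le N(z)$.

*Paths in the tensor roadmap.* Call $[\epsilon,1-\epsilon]$ the *zone*. In a collision-free configuration, $\theta_i\ge\epsilon$ forces all earlier robots of the chain beyond $1-\epsilon$. So at most one robot of each chain is in the zone at any time.

Fix a collision-free path from $S$ to $T$ in the tensor roadmap. For each robot in a chain, choose a time interval during which $\theta_i$ crosses the zone without leaving it. Erase loops from the polygonal line traced during this interval. The remaining line has length $\ell\ge1-2\epsilon$, its interior breakpoints are distinct roadmap vertices, and each of its segments is traversed within one step.

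By coarseness, its segments shorter than $\epsilon b/K$ have total length at most $\epsilon\ell$. *Mark* all its other segments.

Let $u_{j,c}$ be the total length of the marked segments of chain $c$ in step $j$. Robots move at constant speed within a step, and the robots of one chain occupy the zone at disjoint times. Thus $u_{j,c}$ is at most the longest move made by a robot of chain $c$ in that step. Consequently, step $j$ costs at least $N(u_j)$. Moreover, the nonzero entries of $u_j$ lie in $[\epsilon b/K,b]$, so its spread is at most $B$.

Finally, $\sum_ju_j\ge(1-\epsilon)(1-2\epsilon)z$. By monotonicity, the path costs at least $(1-\epsilon)(1-2\epsilon)N^{(B)}(x)$. Dividing by $c_\delta\le(1+\epsilon)N(x)$ proves the lemma. $\square$

*Proof of Theorem 1(ii).* For roadmaps of size at most $n$, the polygonal lines in Definition 4 have at most $n+3$ segments. Such a family is therefore $8\sqrt d\,n$-coarse, with $b=\sqrt d$. Apply Lemma 4 with $m=\lfloor\epsilon R/2\rfloor$. $\square$

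### 5.3 Costs that scale

An *ordered norm* has the form $\sum_kw_k|x|^\downarrow_k$, where $w_1\ge w_2\ge\dots\ge0$ and $w_1>0$. Examples are $\ell_1$, $\ell_\infty$ and the sum of the $k$ largest entries. Two norms are *equivalent* if their quotient is bounded above and below by positive constants on all nonzero finitely supported sequences.

**Theorem 2.** *Let $\delta$ be at most a suitable absolute constant. The following are equivalent for a symmetric norm $N$.*

*(a) There are $n$ and $\alpha$ such that, for all $R$, every $\delta$-regular instance admits roadmaps of size at most $n$ and ratio at most $\alpha$.*

*(b) $N$ is equivalent to an ordered norm.*

*Furthermore, for each $\epsilon>0$, a single finite sample set gives ratio at most $1+\epsilon$ for all ordered norms, all $R$ and all $\delta$-regular instances.*

*Proof.* Decomposing $x$ into multiples of the indicators of its level sets gives
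$$N^{(1)}(x)\le\sum_k(x_k^\downarrow-x_{k+1}^\downarrow)\varphi(k).\tag{3}$$
For an ordered norm the right side equals $N(x)$, so $\Lambda_N(R,1)=1$. For a norm equivalent to an ordered norm, $\Lambda_N(R,1)$ is therefore bounded. Theorem 1(i) now gives the final assertion and the implication (b)$\Rightarrow$(a).

Assume (a). Theorem 1(ii) with $\epsilon=1/2$ gives a number $B$ such that $N^{(B)}\le2\alpha N$ in every dimension. Raising the nonzero entries of a vector of spread at most $B$ to their maximum multiplies its norm by at most $B$. Hence $N^{(1)}\le BN^{(B)}$.

Put $\tilde\varphi(0)=0$ and $\tilde\varphi(m)=\inf_{k\ge1}\varphi(k)(1+m/k)$ for $m\geq1$. This sequence is concave and nondecreasing, and $\varphi\le\tilde\varphi\le2\varphi$ by (F1). Let $\tilde N$ be the ordered norm with weights $\tilde\varphi(k)-\tilde\varphi(k-1)$.

Inequality (3) gives $N\le\tilde N$. On vectors of spread $1$ we have $\tilde N\le2N$, so the triangle inequality gives $\tilde N\le2N^{(1)}\le4\alpha BN$. $\square$

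## 6 Extension to $\ell_p$ Costs and Random Samples

A *uniform roadmap* is $G_i(X_i,r)$, where $X_i$ consists of $n\geq2$ independent uniform points of $[0,1]^d$. Different robots may use the same samples or different ones.

**Theorem 3.** *Let $N=\ell_p$ with $1<p<\infty$. Let $q\ge1$ be an integer, and suppose that*
$$q^{1-1/p}<\alpha<(q+1)^{1-1/p}.$$
*Fix $\gamma>0$ and a sufficiently small $\delta\le\delta_0(p,\alpha)$, and put $\Gamma=R^{1/(pq)}$. There are constants $c,C>0$, independent of $R$, and for each sufficiently large $R$ a $\delta$-regular instance $\mathcal I_R$, with the following properties.*

*(a) For some instance-independent set $X$ of at most $C\Gamma$ points, the roadmaps $G_i(X,\delta)$ have ratio at most $\alpha$ on every $\delta$-regular instance. On $\mathcal I_R$, all roadmaps of size at most $c\Gamma$ have ratio greater than $\alpha$.*

*(b) Uniform roadmaps with $n\ge C\Gamma^d$ and $r=\delta$ have ratio at most $\alpha$ on any given $\delta$-regular instance. If $n\le c\Gamma^d$, their ratio on $\mathcal I_R$ exceeds $\alpha$ for every radius.*

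*(c) Let $r=\gamma(\log n/n)^{1/d}$. If $n\ge\exp(C\Gamma^d)$ and $\gamma\ge\gamma_0(d)$, uniform roadmaps have ratio at most $\alpha$ on any given $\delta$-regular instance. If $n\le\exp(c\Gamma^d)$, their ratio on $\mathcal I_R$ exceeds $\alpha$, with no condition on $\gamma$.*

*Each assertion in (b) and (c) holds with probability at least $0.99$.*

The proof first locates the jumps of $\Lambda_{\ell_p}$. It then measures the range of useful edge lengths in a uniform roadmap.

### 6.1 The staircase

**Lemma 5.** *Let $N=\ell_p$ and $\beta=\min(1,p-1)$.*

*(i) $\Lambda_N(R,B)\le q^{1-1/p}\,(1+R^{1/p}B^{-q})$.*

*(ii) If $A>1$ and $R\ge(q+1)\lceil(A^2B)^p\rceil^q$, then $\Lambda_N(R,B)\ge(q+1)^{1-1/p}/(1+qA^{-\beta})$.*

*Proof.* (i) Let $\|x\|_p=1$, and raise every entry below $B^{-q}$ to that value. The new vector has norm at most $1+R^{1/p}B^{-q}$, and its entries lie in $[B^{-q},1]$. Split it into at most $q$ vectors with disjoint supports and spread at most $B$. Hölder's inequality gives the bound.

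(ii) Put $M=\lceil(A^2B)^p\rceil$. Take disjoint sets of coordinates $E_0,\dots,E_q$ with sizes $m_g=M^g$. Let $x$ equal $m_g^{-1/p}$ on $E_g$ and zero elsewhere, so that $\|x\|_p=(q+1)^{1/p}$. The linear functionals
$$f_g(u)=m_g^{1/p-1}\sum_{i\in E_g}u_i$$
all satisfy $f_g(x)=1$.

Suppose that $\|u\|_p=1$ and that the nonzero entries of $u$ lie in $[b,Bb]$. Put $\kappa_g=b\,m_g^{1/p}$. Then
$$f_g(u)\le\min\{1,\ B\kappa_g,\ \kappa_g^{1-p}\}.$$
The three bounds follow from Hölder's inequality, from $u_i\le Bb$, and from $u_i\le b^{1-p}u_i^p$, respectively.

Consecutive values $\kappa_g$ differ by a factor of at least $A^2B$, so at most one of them lies in the open interval $(1/(AB),A)$. Therefore $\sum_gf_g(u)\le1+qA^{-\beta}$. Summing over any decomposition of $x$ gives $q+1\le(1+qA^{-\beta})N^{(B)}(x)$. $\square$

### 6.2 Uniform roadmaps

Below, $C_d$ denotes constants that depend only on $d$.

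**Lemma 6.** *Let $N=\ell_p$, $\epsilon\le1/10$ and $\rho=\min(\epsilon\delta/4,\ r/3)$. Suppose that*
$$\rho\,n^{1/d}\ge C_d(\log nR)^{1/d}\qquad\text{and}\qquad\rho\,n^{1/d}\ge C_{d,p,\epsilon}B .$$
*On any given $\delta$-regular instance, uniform roadmaps then have ratio at most $(1+O(\epsilon))\Lambda_N(R,B)$ with probability at least $0.99$.*

*Proof.* Divide the cube into $k^d$ equal cells, where $k=\lfloor(n/(10\log nR))^{1/d}\rfloor$. The first hypothesis ensures that $k\ge1$ and that the cells have diameter at most $\rho$. The probability that some robot has no sample in some cell is at most $nR\,(nR)^{-10}<0.005$.

Apply Lemma 3 with $K=\lceil C_{p,\epsilon}B\rceil$ from Lemma 2. Its output does not depend on the samples. For $0<y<M_i$, let $z_i(y)$ be the sample of robot $i$ nearest to $\pi_i(y)$. Put $z_i(0)=s_i$ and $z_i(M_i)=t_i$, and move the robots through the points $z_i(y_i^j)$.

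If no cell is empty, every move has length at most $3\rho\le r$. During step $j$, robot $i$ also stays within $2\rho$ of $\pi_i(y_i^j)$. By Lemma 3(iii), this is a collision-free path in the tensor roadmap.

It remains to bound its cost. The distance from a fixed point of the cube to the nearest sample exceeds $s$ with probability at most $\exp(-n(s/\sqrt d)^d)$. Its $p$-th moment is therefore $O_{d,p}(n^{-p/d})$.

Let $\Delta_j=y^j-y^{j-1}$ have $m_j$ nonzero entries, so that $m_j^{1/p}\le K\|\Delta_j\|_p$. Step $j$ costs at most $\rho\|\Delta_j\|_p+Z_j$, where $Z_j$ is the sum of the $\ell_p$ norms of the rounding errors of those $m_j$ robots at the two ends of the step. By Jensen's inequality,
$$\mathbb E Z_j=O_{d,p}(m_j^{1/p}n^{-1/d})=O_{d,p}(Kn^{-1/d})\,\|\Delta_j\|_p .$$
The second hypothesis and Markov's inequality give $\sum_jZ_j\le\epsilon\rho\sum_j\|\Delta_j\|_p$ with probability at least $0.995$. Lemma 3(ii) completes the proof. $\square$

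**Lemma 7.** *With probability at least $0.99$, uniform roadmaps are $K$-coarse for every radius $r$ and every*
$$K\ge C_d\min(r,\sqrt d)\,(n^{1/d}+\log R).$$

*Proof.* Choose $\lambda=C_dn^{1/d}$ so that $\int_{\mathbb R^d}e^{-\lambda\|x\|}dx=e^{-2}/n$. Let $L$ be the length of the polygonal line through $J+1$ distinct samples in a prescribed order. Integrating over one sample at a time gives $\mathbb Ee^{-\lambda L}\le(e^{-2}/n)^J$. Thus
$$\Pr[L\le J/\lambda]\le e^{-J}n^{-J}.$$

Sum this bound over the $R$ robots, over all $J\ge J_0=\log(200nR)$, and over the at most $n^{J+1}$ ordered choices of samples. The total is at most $2nRe^{-J_0}=0.01$.

Outside this event, any polygonal line of length $\ell$ that visits $J+1$ distinct samples of one robot has $J\le\max(J_0,\lambda\ell)$. Allowing also for $s_i$ and $t_i$, a line whose interior breakpoints are distinct roadmap vertices has at most
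$$\lambda\ell+J_0+4\tag{4}$$
segments. For $\ell\ge1/2$, this is at most $C_d(n^{1/d}+\log R)\ell$. Take $b=\min(r,\sqrt d)$ in Definition 4. $\square$

### 6.3 Proof of Theorem 3

*Upper bounds.* Choose $\epsilon$ small in terms of $p$ and $\alpha$, and put $B=\epsilon^{-1/q}\Gamma$. By Lemma 5(i), $\Lambda_N(R,B)\le(1+\epsilon)q^{1-1/p}$. Hence $(1+O(\epsilon))\Lambda_N(R,B)\le\alpha$.

For (a), repeat the proof of Theorem 1(i) with $K=O(B)$ from Lemma 2.

For (b), the quantity $\rho$ in Lemma 6 is a constant. Both hypotheses of that lemma hold when $n\ge C\Gamma^d$ and $R$ is large.

For (c), large $R$ ensures that $n\ge R$ and $\rho=r/3$. Then $\rho n^{1/d}=(\gamma/3)(\log n)^{1/d}$. The first hypothesis of Lemma 6 holds for $\gamma\ge\gamma_0(d)$, and the second holds for $\log n\ge C\Gamma^d$.

*Lower bounds.* Choose $\epsilon\le1/10$ and $A>1$ such that
$$(1-5\epsilon)\frac{(q+1)^{1-1/p}}{1+qA^{-\beta}}>\alpha .$$
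Put $\delta_0=\epsilon$, $m=\lfloor\epsilon R/2\rfloor$ and $K=c_1\Gamma$. For small $c_1$ and large $R$, Lemma 5(ii) applies to $\Lambda_N(m,K/\epsilon)$. Lemma 4 then supplies an instance $\mathcal I_R$ on which every $K$-coarse family has ratio greater than $\alpha$.

It remains to check that the roadmaps in each part are $K$-coarse.

- In (a), they are $8\sqrt d\,c\Gamma$-coarse, as in the proof of Theorem 1(ii).
- In (b), Lemma 7 makes them $O(n^{1/d}+\log R)$-coarse.
- In (c), Lemma 7 makes them $O((\log n)^{1/d}+\log R)$-coarse.

Each of these quantities is at most $c_1\Gamma$ when $c$ is small and $R$ is large. $\square$

**Remark (Empty space).** The exponential lower bound does not depend on interacting robots. Suppose that there are no collisions at all. Let robot $i$ have start-to-target distance $x_i$, where $x$ is the vector of Lemma 5(ii). The optimum is then $\|x\|_p$, and all nonzero distances lie in $[1/R,1]$. These short distances take the instance outside Definition 1.

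For $n\ge R^{2d}$, the bound (4) is $O(n^{1/d}\ell)$ for all $\ell\ge1/R$. The marking argument of Lemma 4 therefore applies to each robot's entire path, with $b=r$ and $K=O(rn^{1/d})$. At the radius in (c), the ratio thus exceeds $\alpha$ with probability at least $0.99$ whenever $R^{2d}\le n\le\exp(c\Gamma^d)$.

## 7 Discussion

The size that a robot's roadmap must have depends strongly on how the team's motion is priced. On regular instances, one finite sample set serves teams of every size under total length, makespan and all other ordered norms. Under composite Euclidean length, no roadmaps of bounded size achieve any bounded factor.

The results also compare design choices for the Euclidean cost. A radius of order $(\log n/n)^{1/d}$ suffices for a fixed team, but it needs superpolynomially many samples in $R$ for every constant factor. A constant radius makes the requirement polynomial. Subdividing the segments of a fixed grid removes $d$ from the exponent of $R$, and is optimal up to constants for the factors covered by Theorem 3. These are worst-case statements about paths in the tensor roadmap. They do not bound search time, and they do not apply to paths retimed after the search.

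Three questions remain open. Theorem 3 does not cover the exact transition values $\alpha=q^{1-1/p}$. The logarithm in Theorem 1(i) is removed here for $\ell_p$ norms, but not for general symmetric norms. Finally, the dependence of the constants on $\epsilon$ and $\delta$ has not been optimized.

## References

- Barni M, Buti F, Bartolini F, Cappellini V (2000) A quasi-Euclidean norm to speed up vector median filtering. *IEEE Trans. Image Processing* 9.
- Bennett C, Sharpley R (1988) *Interpolation of Operators*. Academic Press.
- Bosman T, Olver N (2020) Improved approximation algorithms for inventory problems. *IPCO*. arXiv:1912.00101.
- Celebi ME, Celiker F, Kingravi HA (2011) On Euclidean norm approximations. *Pattern Recognition* 44. arXiv:1008.4870.
- Chakrabarty D, Swamy C (2019) Approximation algorithms for minimum norm and ordered optimization problems. *STOC*.
- Cheung M, Elmachtoub AN, Levi R, Shmoys DB (2016) The submodular joint replenishment problem. *Mathematical Programming* 158.
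- Dayan D, Solovey K, Pavone M, Halperin D (2023) Near-optimal multi-robot motion planning with finite sampling. *IEEE Trans. Robotics* 39. arXiv:2011.08944.
- Duong TTN, Yiu CTS, Shome R, Sung Y (2026) Asymptotically optimal multi-robot task and motion planning. arXiv:2609.18813.
- Howard CD, Newman CM (1997) Euclidean models of first-passage percolation. *Probability Theory and Related Fields* 108.
- Huang CH, Xing R, Plancher B, Kingston Z (2026) MR. POP: Multi-robot parallel optimizing planner for almost-surely asymptotically optimal planning. arXiv:2609.30644.
- Levi R, Roundy R, Shmoys D, Sviridenko M (2008) A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science* 54.
- Marshall AW, Olkin I, Arnold BC (2011) *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.
- Shome R, Solovey K, Dobson A, Halperin D, Bekris KE (2020) dRRT\*: Scalable and informed asymptotically-optimal multi-robot motion planning. *Autonomous Robots* 44. arXiv:1903.00994.
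- Solovey K, Salzman O, Halperin D (2016) Finding a needle in an exponential haystack: Discrete RRT for exploration of implicit roadmaps in multi-robot motion planning. *Int. J. Robotics Research* 35.
- Švestka P, Overmars MH (1998) Coordinated path planning for multiple robots. *Robotics and Autonomous Systems* 23.
- Wagner G, Choset H (2015) Subdimensional expansion for multirobot path planning. *Artificial Intelligence* 219.
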